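# Minimal penalties and false peaks in spectral estimation on irregular partitions

Claude

*Autonomous unpublished manuscript*

We study the penalized least-squares fit of piecewise polynomials to the periodogram when the knots may be any subset of the grid $\pi j/n$. The process is linear, with a bounded spectral density $f$ and i.i.d. innovations having more than four moments. This covers every stationary Gaussian sequence with bounded spectral density. We prove that the minimal penalty for $D$ pieces, $1\ll D\ll n$, is equivalent to $\kappa_*\|f\|_\infty^2D\ln^2(n/D)/n$. The constant $\kappa_*$ solves an extremal problem for band-limited functions and does not depend on the law of the innovations.

Penalties proportional to $D$ have two sharp thresholds, the second exactly twice the first, and both can be estimated from the data. An oracle inequality holds above the first threshold and fails below it, already for white noise. Above the second, the estimator is uniformly consistent for every continuous $f$. Below the second, it has a false peak of height of order $\ln n$ for every non-constant analytic $f$. Finally, when the approximation error decays like a power of $D$, no choice of $D$ removes the squared logarithm from the rate.

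*Keywords:* irregular partition; linear process; minimal penalty; periodogram; prolate spheroidal function; slope heuristics

## 1. Introduction

This paper is concerned with the amount of penalization needed to estimate a spectral density on a data-driven partition of the frequency axis. Comte (2001) introduced the estimator for Gaussian sequences, following the model selection theory of Barron *et al.* (1999), with the recognition of peaks as a main motivation. For irregular partitions with $D$ pieces, she proved an oracle inequality under a penalty of order $\|f\|_\infty^2D\ln^2(n)/n$ with an unspecified constant. She calibrated the method by simulation for regular histograms only. Kroll (2020) later adapted it to privatized data.

An upper bound of this kind does not say whether the squared logarithm and the factor $\|f\|_\infty^2$ are necessary, or what the constant is. Nor does it say whether a peak of the estimate reflects a peak of the spectrum. We answer these questions without assuming that the process is Gaussian.

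The notion of minimal penalty is due to Birgé and Massart (2007), who worked with Gaussian white noise. They proposed to estimate this penalty and then to double it, a rule known as the slope heuristics. It has been justified for collections of polynomial size, for instance in regression (Arlot and Massart 2009) and in density estimation from mixing data (Lerasle 2011). Much less is known for large collections; see the survey by Arlot (2019). For the segmentation of a signal in independent Gaussian or sub-Gaussian noise, penalties with a single logarithm are studied by Lebarbier (2005) and Verzelen *et al.* (2023). We know of no exact minimal penalty for irregular partitions with dependent data.

Two earlier observations explain why the periodogram behaves differently. Its largest value is of order $\ln n$ (An *et al.* 1983; Davis and Mikosch 1999). Moreover, for independent noise with exponential tails, the largest standardized sum comes from the shortest intervals (Kabluchko and Wang 2014). A related effect appears in the fine-scale wavelet thresholds of Gao (1997). On such short intervals, however, the periodogram cannot be replaced by independent variables. We show that its large excursions are described by band-limited functions of given energy, and we determine how a partition can best exploit them.

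Write the penalty per piece as $Kp_*$, where $p_*=\kappa_*\|f\|_\infty^2\ln^2(n)/n$. There are three regimes.

- If $K<1$, the squared error is at least $n^{-\sqrt K-o(1)}$ for every bounded $f$.
- If $1<K<2$, the oracle inequality holds. Nevertheless, the estimate has a false peak of diverging height whenever $f$ is analytic and non-constant.
- If $K>2$, the estimate is uniformly close to the projection of $f$ on the selected model, and the oracle inequality holds with leading constant $1+o(1)$.

The factor 2 of the slope heuristics thus reappears, for a different reason. An isolated false peak costs two knots, but only one if it is placed where the fit needs a knot anyway.

The results are asymptotic and hold in probability, except for one non-asymptotic risk bound in the Gaussian case. We do not treat the critical values $K=1,2$, or unbounded spectral densities.

Section 2 describes the framework. Section 3 gives the minimal penalty, its estimation and its consequences for rates of convergence. Section 4 deals with false peaks. The proofs are in Section 5 and the Appendix.

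## 2. The framework

### 2.1. The model

We observe $X_1,\dots,X_n$, $n\ge3$, under the following standing assumption.

**Assumption 1.** *We have $X_t=\mu+\sum_{i\in\mathbb Z}\psi_{t-i}\varepsilon_i$, where $(\psi_i)$ is real and square-summable. The $\varepsilon_i$ are i.i.d. with mean 0 and variance 1, and $\mathrm E|\varepsilon_0|^q<\infty$ for some $q>4$. The spectral density $f(\omega)=|\sum_j\psi_je^{-\mathrm ij\omega}|^2/2\pi$ satisfies $0<B:=\|f\|_\infty<\infty$.*

*Remark 2.1.* Every stationary Gaussian sequence with a bounded non-zero spectral density has this form. We assume neither continuity of $f$, nor a positive lower bound on $f$, nor summable covariances.

The process is fixed, and "w.h.p." means with probability tending to 1 as $n\to\infty$.

### 2.2. The collection of models and the procedure

Fix an integer $r\ge1$. A *grid interval* is an interval with distinct endpoints in $\{\pi j/n:0\le j\le n\}$. Intervals that share only an endpoint are regarded as disjoint. Let $m$ range over all partitions of $[0,\pi]$ into grid intervals, and let $|m|$ be the number of pieces. The model $S_m$ consists of the even functions that are polynomials of degree less than $r$ on each piece. This is the collection (GP) of Comte (2001), without her restriction $r|m|\le n$.

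Let $f_m$ and $\hat f_m$ be the orthogonal projections on $S_m$, in $L_2([-\pi,\pi])$, of $f$ and of the periodogram

$$I_n(\omega)=\frac1{2\pi n}\Big|\sum_{t=1}^n(X_t-\bar X)e^{-\mathrm it\omega}\Big|^2 .$$

The penalized estimator is $\tilde f=\hat f_{\hat m}$, where

$$\hat m\in\arg\min_m\{-\|\hat f_m\|^2+\mathrm{pen}(m)\}.\tag{1}$$

### 2.3. The critical constant

Let $\mathcal H\subset L_2(\mathbb R)$ be the space of functions $h(y)=\int_0^1\phi(s)e^{-2\pi\mathrm isy}ds$ with $\phi\in L_2([0,1])$. Let $\Pi_J$ be the orthogonal projection on the polynomials of degree less than $r$ on an interval $J$. Define

$$G=\sup_{c\in\{1/2,1,3/2,\dots\}}\ \sup_{h\in\mathcal H,\ \|h\|_2\le1}\ \int_0^c\big(\Pi_{[0,c]}|h|^2\big)^2,\qquad\kappa_*=2\pi G,$$

and

$$\mathrm{pen}_*(D)=\kappa_*B^2\,\frac Dn\ln^2\frac nD,\qquad p_*=\mathrm{pen}_*(1).$$

The following bounds are proved in the Appendix.

**Proposition 1.** *If $h\in\mathcal H$ and $\|h\|_2\le1$, then $\int|h|^4\le4/(3\sqrt3)<0.77$. Moreover, $G<0.77$ and $\frac32G>0.79$ for every $r$.*

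*Remark 2.2.* For histograms ($r=1$), $G=\max_c\lambda(c)^2/c$, where $\lambda(c)$ is the largest eigenvalue of the kernel $\sin\pi(x-y)/\{\pi(x-y)\}$ on $[0,c]$. The extremal $|h|$ is the modulus of a prolate spheroidal wave function (Slepian and Pollak 1961). Numerically, the maximum is at $c=1$, with $\lambda(1)\approx0.783$, so that $\kappa_*\approx3.86$. These values are not used below. Treating the periodogram as a step function with independent exponential heights, one per Fourier frequency, would suggest the incorrect value $G=1$.

## 3. General theorems

### 3.1. The minimal penalty

The first result gives the largest amount of noise that a partition with $D$ pieces can fit.

**Theorem 1.** *Under Assumption 1, for every sequence $d_n\to\infty$ with $d_n\le\sqrt n/2$,*

$$\max_{d_n\le D\le n/d_n}\ \left|\frac{\max_{|m|\le D}\|\hat f_m-f_m\|^2}{\mathrm{pen}_*(D)}-1\right|\longrightarrow0\quad\text{in probability.}$$

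It follows that $\mathrm{pen}_*$ is minimal in the sense of Birgé and Massart (2007).

**Corollary 2.** *Under Assumption 1, restrict* (1) *to $|m|\le D_n$, where $D_n=o(n)$, and take $\mathrm{pen}(m)=K\,\mathrm{pen}_*(|m|)$. Let*

$$\mathcal O_n=\min_{|m|\le D_n}\{\|f-f_m\|^2+\mathrm{pen}(m)\}.$$

(i) *If $K>1$, then $\|\tilde f-f\|^2\le C(K)\,\mathcal O_n$ w.h.p.*

(ii) *If $0<K<1$ and $\mathcal O_n=o(\mathrm{pen}_*(D_n))$, then $|\hat m|/D_n\to1$ and $\|\tilde f-f\|^2/\mathcal O_n\to\infty$ in probability.*

### 3.2. Penalties proportional to the dimension

We now return to the full collection and to penalties of the form used by Comte (2001), with a slope that may be random:

$$\mathrm{pen}(m)=p\,|m|,\qquad p/p_*\to K\in(0,\infty)\ \text{ in probability.}\tag{2}$$

Put $\mathcal R(p)=\min_m\{\|f-f_m\|^2+p|m|\}$.

**Theorem 3.** *Suppose that Assumption 1 and* (2) *hold.*

(i) *If $K>1$, then $\|\tilde f-f\|^2\le C(K)\,\mathcal R(p)$ w.h.p. If in addition the innovations are Gaussian and $p=Kp_*$, then for every $n\ge3$,*

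$$\mathrm E\|\tilde f-f\|^2\le C(K,r)\,\mathcal R(p).$$

(ii) *If $K<1$, then for every $\eta>0$, w.h.p.,*

$$n^{-\sqrt K-\eta}\le\|\tilde f-f\|^2\le C(K,\eta)\,\mathcal R(p)+n^{-\sqrt K+\eta}.$$

For white noise, $\mathcal R(p)=p$ is of order $\ln^2(n)/n$. The oracle inequality therefore fails by a power of $n$ as soon as $K<1$.

### 3.3. Estimating the threshold

For a grid interval $J$, let $\hat f_J$ be the even function equal to $\Pi_JI_n$ on $J$ and to 0 on $[0,\pi]\setminus J$. Define

$$\hat p=\tfrac12\max\{\|\hat f_J\|^2:\ |J|\le\pi\ln(n)/n\}.$$

**Theorem 4.** *Under Assumption 1, $\hat p/p_*\to1$ in probability.*

Thus $p=K\hat p$ satisfies (2). This choice uses neither $B$ nor $\kappa_*$, and requires no regularity of $f$.

### 3.4. The squared logarithm cannot be removed

Let $\hat f_{[D]}$ be any $\hat f_m$ of largest norm among those with $|m|=D$. A penalty that depends on $m$ only through $|m|$, whether data-driven or not, selects one of these estimators.

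**Theorem 5.** *Suppose that Assumption 1 holds and that, for some positive $s,c_1,c_2$, all $n$ and all $D\le n$,*

$$c_1D^{-2s}\le\min_{|m|\le D}\|f-f_m\|^2\le c_2D^{-2s}.$$

*Then there is $c>0$ such that, w.h.p.,*

$$\min_{1\le D\le n}\|\hat f_{[D]}-f\|^2\ge c\Big(\frac{\ln^2n}n\Big)^{2s/(2s+1)}.$$

Theorem 3(i) gives the matching upper bound. The hypothesis holds with $s=r$ when $f\in C^r([0,\pi])$ is not a polynomial of degree less than $r$.

*Remark 3.1.* The second logarithm comes from narrow pieces. Suppose that the knots are restricted to a subgrid whose points, including $0$ and $\pi$, are at least $\ln^2(n)/n$ apart. Then (6) and (12) below give the oracle inequality w.h.p. with the penalty $CB^2|m|\ln(n)/n$, where $C$ depends on $r$ and on the law of $\varepsilon_0$.

## 4. False peaks

An $L_2$ bound allows the estimate to have high narrow peaks where $f$ has none. The next theorem locates the penalty at which they disappear. Its second part uses a mild non-flatness condition.

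**Assumption 2.** *For every $\theta>0$ there is an open subinterval of $(0,\pi)$ on which $f\ge(1-\theta)B$, $f$ is of class $C^r$, and $f^{(r)}$ does not vanish.*

This holds for every non-constant analytic periodic $f$, and so for every non-constant ARMA spectrum.

**Theorem 6.** *Suppose that Assumption 1 and* (2) *hold.*

(i) *Let $K>2$. There is $\delta>0$ such that, w.h.p., every piece of $\hat m$ is longer than $\delta\ln^2(n)/n$. Moreover,*

$$\|\tilde f-f_{\hat m}\|_\infty=O_P\big((\ln n)^{-1/2}\big),\qquad\|\tilde f-f\|^2+p|\hat m|=(1+o_P(1))\,\mathcal R(p).$$

*If $f$ is continuous, then $\|\tilde f-f\|_\infty\to0$ in probability.*

(ii) *Let $K<2$ and suppose that Assumption 2 holds. There are $\delta,H>0$ such that, w.h.p., $\hat m$ has a piece of length at most $H/n$ on which $\sup|\tilde f|\ge\delta\ln n$.*

*Remark 4.1.* By Theorems 4 and 6, the penalty $K\hat p\,|m|$ with any fixed $K>2$ gives a fully data-driven estimator that is uniformly consistent for all continuous $f$. No $K<2$ has this property.

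## 5. Proofs

### 5.1. Rescaling and truncation

Multiply $X$ by a constant so that $2\pi B=1$, and use the variable $x=n\omega/2\pi\in[0,n/2]$. The grid becomes the set of multiples of $\frac12$. Put

$$Y=I_n/B,\qquad g=f/B,\qquad Z=Y-g.$$

From now on, norms are those of $L_2([0,n/2])$. Squared norms and penalties are thereby multiplied by $n/(4\pi B^2)$. In particular, $\mathrm{pen}_*(D)$ becomes $\frac G2D\ln^2(n/D)$, and the slope $p$ in (2) becomes

$$t=(K+o_P(1))\tfrac G2\ln^2n.$$

Write $Z_J=\|\Pi_JZ\|$. For a partition $m$ of a grid interval $U$, put

$$\Pi_m=\sum_{J\in m}\Pi_J,\quad g_m=\Pi_mg,\quad b_m=\int_U(g-g_m)^2,\quad v_m=\sum_{J\in m}Z_J^2 .$$

The squared error of $\Pi_mY$ on $U$ is $b_m+v_m$. Refining $m$ decreases $b_m$ and increases $v_m$. We write $m\vee m'$ for the common refinement of $m$ and $m'$, and $\hat g=\Pi_{\hat m}Y$. If $m'$ refines $m$, then

$$\|\Pi_{m'}Y\|^2-\|\Pi_mY\|^2=\|\Pi_{m'}(Y-\Pi_mY)\|^2.\tag{3}$$

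Constants $C$ may depend on $r$, on the law of $\varepsilon_0$ and on parameters already fixed, but never on $n$. We freely use the equivalence of norms on polynomials. It gives

$$\|\Pi_Jw\|_\infty\le C|J|^{-1/2}\|\Pi_Jw\|\le C|J|^{-1}\int_J|w|,$$

and in particular $\|g_m\|_\infty\le C$.

For $a\in\mathbb R^n$, with Euclidean norm $|a|$, let $d_a(x)=n^{-1/2}\sum_{k=1}^na_ke^{-2\pi\mathrm ikx/n}$. Then

$$\|d_a\|_\infty\le|a|,\qquad\|d_a\|^2=\tfrac12|a|^2,\qquad\operatorname{var}\Big(\sum_ka_kX_k\Big)=2\int_0^{n/2}|d_a|^2g\le|a|^2.\tag{4}$$

Hence the vector $(X_k-\bar X)_{k\le n}$ equals $M\varepsilon$ for an operator $M:\ell_2\to\mathbb R^n$ of norm at most 1. If $M_i$ denotes its $i$th column, then

$$Y=|d|^2,\qquad d=\sum_i\varepsilon_i\xi_i,\qquad\xi_i=d_{M_i},\qquad\sum_i|\xi_i(x)|^2\le1 .$$

Put $\beta_i=\|\xi_i\|_4$ and $\tau=1/\ln n$. Since $\xi_i^2$ has period $n$ and fewer than $2n$ frequencies, the Cauchy–Schwarz inequality and Parseval's identity give $\|\xi_i\|_\infty\le\sqrt2\beta_i$.

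The next lemma is proved in the Appendix.

**Lemma 5.1.** *There are independent centred variables $\tilde\varepsilon_i$ with $\beta_i|\tilde\varepsilon_i|\le2\tau$ and $\mathrm E\tilde\varepsilon_i^4\le C$, whose variances are at most 1 and tend to 1 uniformly in $i$, with the following property. Put $\tilde d=\sum_i\tilde\varepsilon_i\xi_i$ and $\tilde Z=|\tilde d|^2-\mathrm E|\tilde d|^2$. Then $\|d-\tilde d\|_\infty\to0$ in probability, and*

$$Z=\tilde Z+e+\zeta,\tag{5}$$

*where $e$ is deterministic, $|e|\le1$, $\|\Pi_Je\|\le C$ for all grid intervals $J$, and $\|\zeta\|=O_P(1)$. For Gaussian innovations,* (5) *also holds with $\tilde\varepsilon_i=\varepsilon_i$ and $\|\zeta\|\le C$.*

The last version is used only for the bound in expectation.

### 5.2. Local behaviour of the periodogram

We use three known inequalities, stated as (A), (B) and (C) in the Appendix.

**Lemma 5.2.** *Let $y\ge1$.*

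(i) *For every grid interval $J$, except with probability $Ce^{-y}$,*

$$\|\Pi_J\tilde Z\|\le C\big(\sqrt y+y|J|^{-1/2}+\tau y^{3/2}+\tau^2y^2\big).$$

(ii) *Let $W$ be an interval of length at most $A$. Let $N$ be a seminorm on $L_4(W)$, viewed as a real vector space, such that $N\le A\|\cdot\|_{L_4(W)}$ and $N(d_a)\le|a|$ for all $a\in\mathbb R^n$. Then, except with probability $e^{-y}$,*

$$N(\tilde d)<\sqrt{2y}+C(A)(1+\tau y).$$

*Proof.* (i) Let $u$ be one of the $r$ elements of an orthonormal basis of polynomials on $J$. Then $\langle u,\tilde Z\rangle$ is a centred quadratic form in the $\tilde\varepsilon_i$, with coefficients $a_{ij}=\operatorname{Re}\int u\xi_i\bar\xi_j$. Its matrix is $M^\top TM$, where

$$T_{kl}=n^{-1}\int u(x)\cos\{2\pi(k-l)x/n\}\,dx.$$

By Parseval's identity, the Hilbert–Schmidt norm of $T$ is at most 1. By (4), its operator norm is at most $\|u\|_\infty\le C|J|^{-1/2}$. Hölder's inequality gives $|a_{ij}|\le\beta_i\beta_j$, and

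$$\Big(\sum_ja_{ij}^2\Big)^{1/2}=\sup_{|z|\le1}\operatorname{Re}\int u\,\xi_i\,\overline{d_{Mz}}\le\|\xi_i\|_\infty/\sqrt2\le\beta_i .$$

Apply (A) to the off-diagonal part. The diagonal part has bounded variance and summands bounded by $C\tau^2$, so Bernstein's inequality applies to it.

(ii) Write $N$ as a supremum of countably many real linear functionals $\ell$. Each of them satisfies

$$\sum_i\ell(\xi_i)^2=\sup_{|z|\le1}\ell(d_{Mz})^2\le1,\qquad|\ell(\xi_i)\tilde\varepsilon_i|\le2A\tau.$$

Also $\mathrm EN(\tilde d)\le C(A)$, because $\mathrm E|\tilde d(x)|^4\le C$. The claim follows from (B).

For untruncated Gaussian innovations, (i) and (ii) hold with $\tau=0$. For (i), apply Lemma 1 of Laurent and Massart (2000) to the positive and negative parts of the form. For (ii), use Gaussian concentration (Borell 1975). $\square$

**Lemma 5.3.** *For all $\theta,A>0$ there is $R$ with the following property. For every $n$, every $a\in\mathbb R^n$ with $|a|\le1$, and every grid interval $J\subset[R,n/2-R]$ with $|J|\le A$,*

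$$\big\|\Pi_J(2|d_a|^2)\big\|^2\le G+\theta,\qquad\int_J(2|d_a|^2)^2\le0.77 .$$

*Proof.* Otherwise there are counterexamples $(n_k,a_k,[x_k,x_k+c])$ with $c$ fixed, $x_k\to\infty$ and $n_k/2-x_k\to\infty$. The functions $h_k=\sqrt2\,d_{a_k}(x_k+\cdot)$ and their derivatives are uniformly bounded on $\mathbb R$. A subsequence therefore converges locally uniformly, and as tempered distributions, to some $h$.

Each $h_k$ is a combination of the functions $e^{-2\pi\mathrm isy}$ with $s\in[0,1]$, so the spectrum of $h$ lies in the same band. By (4) and Fatou's lemma, $\|h\|_2\le1$. Thus $h\in\mathcal H$, and passing to the limit contradicts either the definition of $G$ or Proposition 1. $\square$

### 5.3. Upper bounds

**Proposition 2.** *There is a constant $C_0$ such that, for all $\eta>0$ and $H\ge1$, there exist $L_0$ and a random variable $\Xi=O_P(1)$ with the following property. For each $L\in[L_0,\ln n]$ there are numbers $\rho(J)\ge0$, whose sum over any family of disjoint grid intervals is at most $\Xi ne^{-L}$, such that*

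$$Z_J^2\le C_0(L+L^2|J|^{-1/2})+\rho(J)\quad\text{for every grid interval }J,\tag{6}$$

$$Z_J^2\le(G+\eta)L^2+\rho(J),\qquad\int_JZ^2\le\tfrac32GL^2+\rho(J)\qquad\text{if }|J|\le3H.\tag{7}$$

*For Gaussian innovations, $L_0$ and a bound on $\mathrm E\,\Xi$ can be chosen to depend only on $r,\eta,H$.*

*Proof.* We treat integers $L\le\ln n+1$. The general case follows by rounding up, since $L_0$ can be taken large and our bounds have some slack.

*Proof of* (6). Consider the dyadic intervals $J'=[k2^{j-1},(k+1)2^{j-1}]\subset[0,n/2]$, $j\ge0$. There are at most $2n$ of them. Every grid interval $J$ is a disjoint union of such intervals, with at most two of each length. A polynomial of unit norm on $J$ has norm at most $C(|J'|/|J|)^{1/2}$ on $J'$, and these weights have a bounded sum. By the Cauchy–Schwarz inequality,

$$\|\Pi_J\tilde Z\|^2\le C\sum_{J'}(|J'|/|J|)^{1/2}\|\Pi_{J'}\tilde Z\|^2,$$

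where the sum runs over this decomposition.

Let $T_{J'}$ equal $\|\Pi_{J'}\tilde Z\|^2$ when this quantity exceeds $C_1(L+L^2/|J'|)$, and 0 otherwise. For $C_1$ large, Lemma 5.2(i) with $y=3L$ gives $\mathrm P(T_{J'}>0)\le Ce^{-3L}$. The same lemma bounds all moments of $T_{J'}$, so $\mathrm ET_{J'}\le Ce^{-3L/2}$. Summing the geometric series and using (5), we obtain (6), provided that

$$\rho(J)\ge C\int_J\zeta^2+C\sum_{J'\subset J}T_{J'}.$$

*Proof of* (7). Let $\theta\in(0,\frac12)$ be small, and take $R$ from Lemma 5.3 with $A=3H$. For $J\subset[R,n/2-R]$ with $|J|\le3H$, let $N_J$ be the gauge of the symmetric convex set

$$\{d_a+\theta w:\ |a|\le1,\ \|w\|_{L_4(J)}\le1\}\subset L_4(J).$$

By Lemma 5.2(ii), $N_J(\tilde d)<s:=\sqrt{2(1+2\theta)L}+C$ outside an event $E_J$ of probability at most $e^{-(1+2\theta)L}$. Off $E_J$ we can write $\tilde d=s(d_a+\theta w)$ on $J$. Since $\|d_a\|_4\le1$, this gives

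$$\big\||\tilde d|^2-s^2|d_a|^2\big\|_{L_2(J)}\le3\theta s^2.$$

Put $Z'=\tilde Z+e$. By Lemma 5.3, off $E_J$,

$$\|\Pi_JZ'\|\le\tfrac{s^2}2(\sqrt{G+\theta}+6\theta)+C,\qquad\|Z'\|_{L_2(J)}\le\tfrac{s^2}2(\sqrt{0.77}+6\theta)+C .$$

Recall that $\frac32G>0.79$. For $\theta$ small and $L_0$ large, (7) therefore holds provided that

$$\rho(J)\ge C\int_J\zeta^2+2T'_J,\qquad T'_J=1_{E_J}\int_JZ'^2 .$$

All moments of $\int_JZ'^2$ are bounded, by Lemma 5.2(ii) applied to the $L_4(J)$-norm. Hölder's inequality then gives $\mathrm ET'_J\le Ce^{-(1+\theta)L}$. There are at most $Cn$ such intervals $J$.

A bounded number of intervals of length at most $3H$ are not contained in $[R,n/2-R]$. For these we take $T'_J=\int_JZ'^2$, and we denote the sum of these terms by $T_0$.

Define $\rho(J)$ as the sum of the two lower bounds required above, with $T_J'=0$ if $|J|>3H$. Let $S_L$ be the sum of all the $T_{J'}$ and of all the $T'_J$ not counted in $T_0$. Then $\mathrm ES_L\le Cne^{-(1+\theta)L}$, and we may take

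$$\Xi=C\Big(\|\zeta\|^2+T_0+\sum_Ln^{-1}e^LS_L\Big).\qquad\square$$

**Proposition 3.** *For every $\eta>0$ there are $L_0$, $\Xi$ as in Proposition 2, and a constant $C$, such that the following holds. For all $L\in[L_0,\ln n]$ and all partitions $m,m'$ of the same grid interval,*

$$v_m\le(\tfrac G2+\eta)(|m|+1)L^2+\Xi ne^{-L},\tag{8}$$

*and*

$$\|\Pi_mY\|^2-\|\Pi_{m'}Y\|^2\le(v_m-b_m)-(v_{m'}-b_{m'})+\eta(b_m+b_{m'})+C\{(|m|+|m'|)L^{4/3}+\Xi ne^{-L}\}.\tag{9}$$

*Proof.* Call a piece *short* if its length is at most $H$, and *long* otherwise. For $H$ and $L_0$ large, (6) shows that a long piece contributes at most $\eta L^2/2$ to $v_m$, apart from $\rho$.

Consider a maximal run of $k$ consecutive short pieces. Cut it into triples and a remainder of at most two pieces. By (7), a triple or a pair contributes at most $\frac32GL^2$, and a single piece at most $(G+\eta)L^2$, again apart from $\rho$. The run therefore contributes at most $\frac12(k+1)(G+\eta)L^2$. The number of runs exceeds the number of long pieces by at most one, so the numbers $k+1$ add up to at most $|m|+1$. This proves (8).

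The left-hand side of (9) equals

$$(v_m-b_m)-(v_{m'}-b_{m'})+2\langle u,Z\rangle,\qquad u=g_m-g_{m'}.$$

Here $\|u\|_\infty\le C$ and $\|u\|^2\le2(b_m+b_{m'})$. For $J\in m\vee m'$, let $u_J=\|u\|_{L_2(J)}$, so that $u_J|J|^{-1/4}\le Cu_J^{1/2}$. By (6) and Young's inequality,

$$u_JZ_J\le Cu_J\big(\sqrt L+\sqrt{\rho(J)}\big)+CLu_J^{1/2}\le\tfrac\eta4u_J^2+C\{L^{4/3}+\rho(J)\}.$$

Summing over $J$ gives (9). $\square$

We also record the case $L=\ln n$ of Proposition 2. For every $\eta>0$ there is $H$ such that, w.h.p.,

$$\max_JZ_J^2\le(G+\eta)\ln^2n,\qquad\max_{|J|>H}Z_J^2\le\eta\ln^2n,\qquad\max_{|J|\le3H}\int_JZ^2\le2G\ln^2n .\tag{10}$$

### 5.4. The lower bound

**Proposition 4.** *For every $\eta>0$ there are $\theta,c>0$ with the following property. Let $\Omega\subset(0,\pi)$ be a closed interval on which the average of $f$ is at least $(1-\theta)B$, and let $L_n\to\infty$. Then w.h.p., for every $L\in[L_n,\ln n]$, the set $n\Omega/2\pi$ contains at least $ne^{-L}$ disjoint grid intervals $J$ of length $c$ such that*

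$$Z_J^2\ge(G-\eta)L^2.$$

Such an interval $\Omega$ always exists, by Lebesgue's differentiation theorem.

*Proof.* We may assume $\eta<G$. Choose $c$ and $h\in\mathcal H$ with $\|h\|_2=1$ and $\|\Pi_{[0,c]}|h|^2\|^2>G-\eta/2$. We look for many windows on which $d$ is close to a large multiple of $h$.

Let $\delta>0$ be small. Take $W=[-R,R]$, with $R\ge c$ an integer, such that $\|h1_{W^c}\|_2\le\delta$, and put $\theta=\delta/(6R)$. Tile $n\Omega/2\pi$, up to its two ends, by windows $W_j=x_j+W$ with $x_j$ integer. For large $n$, Markov's inequality shows that at least half of them satisfy $\int_{W_j}(1-g)\le\delta$. We keep only these. Their number is of order $n$.

*Step 1: linear statistics.* Put

$$\ell_j(w)=\sqrt2\operatorname{Re}\int_W\bar h(y)w(x_j+y)\,dy,\qquad\chi_j=\ell_j(\tilde d).$$

By (4), $\sum_j\ell_j(d_a)^2\le|a|^2$. Hence $\operatorname{var}\chi_j\le1$, and $\operatorname{var}(\chi_i+\chi_j)\le2$ for $i\ne j$. The summands of $\chi_j$ are bounded by $C\tau$.

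We now bound $\operatorname{var}\chi_j$ from below. The functional $a\mapsto\ell_j(d_a)$ is the scalar product with the vector

$$a^j_k=\sqrt{2/n}\,\operatorname{Re}\{e^{2\pi\mathrm ikx_j/n}\check h(k/n)\},\qquad\check h(s)=\int_Wh(y)e^{2\pi\mathrm isy}dy.$$

We have

$$\sqrt2\,d_{a^j}(x_j+y)=\frac1n\sum_k\check h(k/n)e^{-2\pi\mathrm iky/n}+\frac1n\sum_k\overline{\check h(k/n)}e^{-2\pi\mathrm ik(2x_j+y)/n}.$$

The first term converges uniformly on $W$ to the orthogonal projection $h_1$ of $h1_W$ on $\mathcal H$. This function satisfies $\|h_1-h\|_2\le\delta$ and $|h_1|\le1$. The second term is $O(1/n)$ by summation by parts, since $\check h$ is smooth and $x_j/n$ stays in a compact subset of $(0,\frac12)$.

For the same reason $d_{a^j}(0)=O(1/n)$, so subtracting $\bar X$ has a negligible effect on the variance. By (4), uniformly in $j$,

$$\operatorname{var}\ell_j(d)\ge\int_W|h_1(y)|^2g(x_j+y)\,dy-o(1)\ge(1-2\delta)^2-\delta-o(1).$$

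The variances of the $\tilde\varepsilon_i$ tend to 1 uniformly. Thus $\operatorname{var}\chi_j\ge1-6\delta$ for large $n$.

*Step 2: one group of windows.* Let $k\le\ln n$ be a large integer. Consider a group of $\nu=\lceil e^k\rceil$ windows, and let $\Lambda$ be the maximum of the corresponding $\chi_j$. We combine a second-moment bound with concentration, a device that goes back to Frieze (1990).

Put $z=\sqrt{2(1-8\delta)k}$, and note that $\tau z\to0$. Inequality (C) and Bernstein's inequality give, for $i\ne j$,

$$\mathrm P(\chi_j\ge z)\ge e^{-k},\qquad\mathrm P(\chi_i+\chi_j\ge2z)\le e^{-2(1-9\delta)k}.$$

Let $S=\sum_j\mathrm P(\chi_j\ge z)$, so that $S\ge\nu e^{-k}\ge1$. By the Cauchy–Schwarz inequality,

$$\mathrm P(\Lambda\ge z)\ge\frac{S^2}{S+\nu^2e^{-2(1-9\delta)k}}\ge\frac1{1+e^{18\delta k}}.$$

Bernstein's inequality also gives $\mathrm E\Lambda\le C\sqrt k$. Hence, by (B), for large $n$,

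$$\mathrm P\big(|\Lambda-\mathrm E\Lambda|\ge10\sqrt{\delta k}\big)\le2e^{-20\delta k}.$$

Comparing the last two displays shows that $\mathrm E\Lambda\ge z-10\sqrt{\delta k}$. Therefore $\Lambda\ge z-20\sqrt{\delta k}$, except with probability $2e^{-20\delta k}$.

Next apply Lemma 5.2(ii) to $N=\sqrt2\|\cdot\|_{L_2(W_j)}$ with $y=(1+\delta)k$. Except with probability $2e^{-\delta k}$, all windows of the group satisfy $\int_{W_j}|\tilde d|^2\le(1+2\delta)k$. Thus, except with probability $4e^{-\delta k}$, some window of the group satisfies

$$\int_W\big|\tilde d(x_j+y)-\sqrt k\,h(y)\big|^2dy\le(2+2\delta)k-\sqrt{2k}\,\chi_j\le50\sqrt\delta\,k.\tag{11}$$

Suppose that (11) holds and that $\|d-\tilde d\|_\infty\le1$. Then, for large $k$, $Z(x_j+\cdot)$ is within $C\delta^{1/4}k$ of $k|h|^2$ in $L_1([0,c])$, where $C$ is absolute. For $\delta$ small, the interval $J=[x_j,x_j+c]$ therefore satisfies $Z_J^2\ge(G-2\eta/3)k^2$.

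*Step 3: counting.* For $k\le(1-\delta)\ln n$, we can form at least $c'ne^{-k}$ disjoint groups, for some $c'>0$. By Markov's inequality, at least half of them contain a window satisfying (11), except with probability $8e^{-\delta k}$. The sum of these probabilities over $k\ge L_n/2$ tends to 0.

Given $L$, take $k=\lfloor(1-\delta)L\rfloor$. For $\delta$ small and $n$ large, we have $\frac12c'ne^{-k}\ge ne^{-L}$ and $(G-2\eta/3)k^2\ge(G-\eta)L^2$. $\square$

### 5.5. Proofs of Theorems 1 and 4

For Theorem 1, take $L=\ln(n/D)$, so that $L\ge\ln d_n$. The upper bound follows from (8), because $\Xi ne^{-L}=\Xi D=o_P(DL^2)$ uniformly in $D$. For the lower bound, take $\lfloor(D-1)/2\rfloor$ of the intervals given by Proposition 4 and use their endpoints as knots.

For Theorem 4, the maximum defining $\hat p$ is over intervals of rescaled length at most $\frac12\ln n$. On these, $\|\Pi_Jg\|^2\le\frac12\ln n$. By (10) and Proposition 4 with $L=\ln n$, the maximum of $Z_J^2$ over these intervals is $(G+o_P(1))\ln^2n$. The same therefore holds for the maximum of $\|\Pi_JY\|^2$. $\square$

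### 5.6. Proofs of Corollary 2 and Theorem 3

We begin with the usual argument of Birgé and Massart (2001). Let $0<a<1$. By (1), for every $m$,

$$\|\hat g-g\|^2+\mathrm{pen}(\hat m)\le b_m+\mathrm{pen}(m)+2\langle Z,\hat g-g_m\rangle.$$

Moreover,

$$2\langle Z,\hat g-g_m\rangle\le a^{-2}v_{m\vee\hat m}+a^2\|\hat g-g_m\|^2\le a^{-2}v_{m\vee\hat m}+a\|\hat g-g\|^2+\frac{a^2}{1-a}b_m .$$

Consequently, for $R\ge0$,

$$v_{m\vee\hat m}\le a^2\{\mathrm{pen}(m)+\mathrm{pen}(\hat m)\}+R\quad\Longrightarrow\quad\|\hat g-g\|^2\le C(a)\{b_m+\mathrm{pen}(m)+R\}.\tag{12}$$

We check the hypothesis of (12) by means of (8), noting that $|m\vee\hat m|+1\le|m|+|\hat m|$.

*Proof of Corollary 2.* For (i), take $K^{-1}<a^2<1$ and $L=\ln\{n/(|m|+|\hat m|)\}$. Since $L\ge\ln\{n/(2D_n)\}\to\infty$, the term involving $\Xi$ is negligible. The hypothesis of (12) holds w.h.p. with $R=0$.

For (ii), write $P=\mathrm{pen}_*(D_n)$ and let $m_0$ attain $\mathcal O_n$. Then $b_{m_0}=o(P)$, $|m_0|=o(D_n)$ and $\mathrm{pen}_*(1)=o(P)$. By Theorem 1, $m_0$ has a refinement $m'$ with $|m'|\le D_n$ and $v_{m'}\ge(1-o_P(1))P$. Apply (1) and (9), with $\eta=1$ and $L=\ln(n/D_n)$. We obtain

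$$v_{\hat m}-K\,\mathrm{pen}_*(|\hat m|)\ge(1-K-o_P(1))P .$$

This proves the assertion on the error. By (8), $v_{\hat m}\le\mathrm{pen}_*(|\hat m|)+o_P(P)$. Hence $\mathrm{pen}_*(|\hat m|)/P\to1$ in probability, which forces $|\hat m|/D_n\to1$. $\square$

*Proof of Theorem 3.* If $K>1$, take $L=\ln n$ and $K^{-1}<a^2<1$. The hypothesis of (12) holds w.h.p. with $R=\Xi=o_P(t)$.

In the Gaussian case with $p=Kp_*$, it holds almost surely for $n\ge n_0(K,r)$, and $\mathrm E\,\Xi\le C(K,r)$. For $n<n_0$, use $\mathrm E\|\hat g\|^2\le\mathrm E\|Y\|^2\le Cn_0$. This proves (i).

Now let $K<1$ and let $\eta$ be small. With $L=(\sqrt K-\eta/2)\ln n$, the hypothesis of (12) holds w.h.p. for some $a<1$, with $R=\Xi n^{1-\sqrt K+\eta/2}$. This gives the upper bound in (ii).

For the lower bound, apply Proposition 4 with $L=(\sqrt K+\eta)\ln n$. There is $c'>0$ such that, w.h.p., at least $n^{1-\sqrt K-\eta}$ disjoint intervals $J$ satisfy $Z_J\ge\sqrt{2t}+c'\ln n$. Adding the two endpoints of $J$ to $\hat m$ cannot improve the criterion, so (3) gives $\|\Pi_J(Y-\hat g)\|^2\le2t$. Thus $\|\hat g-g\|_{L_2(J)}\ge c'\ln n$. Summing the squares over $J$ completes the proof. $\square$

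### 5.7. Proof of Theorem 5

Here all squared norms, including $b_m$ and $v_m$, are expressed in the original units, and constants may depend on $f$. Put $D_0=(n/\ln^2n)^{1/(2s+1)}$. Then $\mathrm{pen}_*(D_0)$ and $D_0^{-2s}$ both have the order of the announced bound. Let $A$ be a large constant.

If $D\le AD_0$, the bias alone is at least $c_1(AD_0)^{-2s}$.

Suppose that $AD_0<D\le n/\ln n$. Among partitions with $\lfloor D/2\rfloor$ pieces, take one that minimizes $b_m$ and one that maximizes $v_m$, and let $m'$ be their common refinement. By Theorem 1 and the hypothesis, w.h.p. and for all such $D$,

$$v_{m'}\ge\tfrac13\mathrm{pen}_*(D),\qquad b_{m'}\le CA^{-2s}\mathrm{pen}_*(D).$$

Let $m$ be the partition of $\hat f_{[D]}$. The left-hand side of (9) is non-negative. With $\eta=1$ and $L=\ln(n/D)$, we obtain, uniformly in $D$,

$$v_m\ge v_{m'}-2b_{m'}-o_P(\mathrm{pen}_*(D)).$$

For $A$ large, this is w.h.p. at least $\frac14\mathrm{pen}_*(D_0)$.

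Finally, let $D>n/\ln n$. Let $m_0$ minimize the bias among partitions with $\lceil D_0\rceil$ pieces, so that $\|\hat f_{m_0}-f\|=O_P(D_0^{-s})$. By Theorem 1, w.h.p. $m_0$ has a refinement $m'$ with $|m'|\le n/\ln n$ and $v_{m'}\ge4/\ln n$. By (3), w.h.p.,

$$\|\hat f_{[D]}\|^2-\|\hat f_{m_0}\|^2\ge\big(\sqrt{v_{m'}}-\|\hat f_{m_0}-f\|\big)^2\ge1/\ln n .$$

Hence $\|\hat f_{[D]}-f\|\ge\|\hat f_{[D]}\|-\|f\|\ge c/\ln n$, which is more than required. $\square$

### 5.8. Proof of Theorem 6

Throughout, $L=\ln n$ and $F(m)=b_m+t|m|$. Since $L^{4/3}+\Xi=o_P(t)$, (1) and (9) have the following consequence for every fixed $\eta>0$. W.h.p., if $m$ is the restriction of $\hat m$ to a union $U$ of consecutive pieces, and $m'$ is any partition of $U$, then

$$(1-\eta)F(m)-v_m\le(1+\eta)F(m')-v_{m'}.\tag{13}$$

*Proof of* (i). Choose $\eta>0$ such that $t\ge(G+3\eta)L^2$ w.h.p., and work on the event (10). Call a piece short if its length is at most $H$. Suppose that $\hat m$ has a piece of length at most $\delta L^2$. We select $k+1$ consecutive pieces as follows.

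- If two adjacent pieces are short, take them together with a third adjacent piece, and put $k=2$.
- Otherwise, take the piece of length at most $\delta L^2$ together with a neighbour, and put $k=1$.

Let $m$ be the family selected, $U$ its union and $J^*$ its longest member. By (10), $v_m\le k(G+2\eta)L^2$ in both cases. Also $|U\setminus J^*|\le\delta L^2$ for large $n$.

Merging these pieces saves $kt$ in penalty. It decreases $\|\hat g\|^2$ by $\|QY\|^2$, where $Q=\Pi_m-\Pi_U$ is an orthogonal projection. The polynomial $\Pi_{J^*}g$, extended to $U$, is bounded by a constant depending only on $r$, because $|U|\le3|J^*|$. It coincides with $g_m$ on $J^*$, so $\|Qg\|\le C\sqrt\delta L$. Therefore, for $\delta$ small,

$$\|QY\|\le\sqrt{k(G+2\eta)}\,L+C\sqrt\delta L<\sqrt{kt}.$$

This contradicts (1). Hence all pieces of $\hat m$ are longer than $\delta L^2$.

By (6), it follows that $\max_{J\in\hat m}Z_J^2=O_P(L)$. Thus

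$$\|\hat g-g_{\hat m}\|_\infty\le C\max_{J\in\hat m}Z_J|J|^{-1/2}=O_P(L^{-1/2}),$$

and $v_{\hat m}=o_P(t|\hat m|)$. Now (13), with $U=[0,n/2]$ and $\eta$ arbitrarily small, gives

$$F(\hat m)+v_{\hat m}\le(1+o_P(1))\min_mF(m).$$

The left-hand side is at least $\min_mF(m)$, which proves the announced equivalence.

Suppose finally that $f$ is continuous, and return to the original units. Fix $a>0$. On pieces shorter than $a$, $|f_{\hat m}-f|$ is at most a constant times the modulus of continuity of $f$ at $a$. On each longer piece, $f_{\hat m}$ is Lipschitz with constant $C/a$, so $f_{\hat m}-f$ has a modulus of continuity there that does not depend on $n$. Its $L_2$-norm tends to 0 in probability, since $\mathcal R(p)$ does. Hence so does its supremum over these pieces. Letting $a\to0$ proves uniform consistency.

*Proof of* (ii). Choose $\gamma>0$ with $2/K>1+2\gamma$. By Assumption 2, we can apply Proposition 4 to an interval $\Omega$ in a neighbourhood of which $f^{(r)}$ is continuous and non-zero. Thus w.h.p. there is a grid interval $J_0=[x_0,x_0+c]\subset n\Omega/2\pi$ with

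$$Z_{J_0}^2\ge(1+\gamma)t.$$

By Taylor's formula, uniformly over intervals $J$ lying within distance $n/\ln n$ of $x_0$,

$$\int_J(g-\Pi_Jg)^2=(1+o(1))\,\alpha|J|^{2r+1}.\tag{14}$$

Here $\alpha$ is a positive constant times $g^{(r)}(x_0)^2$, and so has order $n^{-2r}$. The cost per unit length of pieces of length $z$ is therefore approximately

$$\Phi(z)=(t+\alpha z^{2r+1})/z.$$

This function is minimal at $z_0=\{t/(2r\alpha)\}^{1/(2r+1)}$. We have $1\ll z_0\ll n/\ln n$ and $z_0\Phi(z_0)\le2t$. Moreover,

$$\Phi(z)\le\Phi(z_0)\{1+C(z/z_0-1)^2\}\qquad\text{for }z_0/2\le z\le2z_0.$$

*Step 1: $\hat m$ has knots near $x_0$.* There is $A=A(r)$ such that, w.h.p., every grid interval $U'$ of length at least $Az_0$ in the range of (14) contains a knot of $\hat m$.

Indeed, suppose that $U'$ lies inside one piece. Split it at a grid point nearest to its middle into $J_1$ and $J_2$, and put $Q=\Pi_{J_1}+\Pi_{J_2}-\Pi_{U'}$. Adding the three knots increases $\|\hat g\|^2$ by at least $\|QY\|^2$. By (14) and (10),

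$$\|Qg\|^2\ge\tfrac12\alpha|U'|^{2r+1}\ge\frac{A^{2r+1}}{4r}\,t,\qquad\|QZ\|^2\le t.$$

For $A$ large, the increase exceeds $3t$, which contradicts (1).

*Step 2: inserting $J_0$ at the price of one piece.* Fix a large integer $N\ge A$. By Step 1, $\hat m$ has a knot on each side of $J_0$, at a distance between $Nz_0$ and $3Nz_0$ from it. Let $U$ be the interval between these two knots, and $m$ the restriction of $\hat m$ to $U$. Then $|U|\Phi(z_0)\le CNt$ and, by (14),

$$F(m)\ge(1-o(1))|U|\Phi(z_0).$$

Let $m'$ consist of $J_0$ and of a subdivision of each component of $U\setminus J_0$ into grid intervals of lengths $z_0(1+O(1/N))$. Then

$$F(m')\le\{1+CN^{-2}+o(1)\}|U|\Phi(z_0)+t,\qquad v_{m'}\ge(1+\gamma)t.$$

The constants $C$ in this step depend only on $r$. If $v_m\le\eta F(m)$, then (13) gives

$$(1+\gamma)t\le(1+\eta)F(m')-(1-2\eta)F(m)\le t\{1+C/N+CN\eta+o(1)\}.$$

This is impossible if we choose first $N$ large and then $\eta$ small.

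Consequently, w.h.p., $v_m>\eta t|m|$, and some piece $J$ of $\hat m$ satisfies $Z_J^2>\eta t$. By (10), its length is at most some constant $H$. Then

$$\sup_J|\hat g|\ge|J|^{-1/2}\|\Pi_JY\|\ge\sqrt{\eta t/H}-1,$$

and the right-hand side is of order $\ln n$. $\square$

## Appendix

**Three known inequalities.** Let the $\tilde\varepsilon_i$ be independent and centred, with variances at most 1. The following results are published for finite sums and extend to our series by passing to the limit.

**(A)** (Giné *et al.* 2000, Theorem 3.3, with the decoupling inequality of de la Peña and Montgomery-Smith 1995.) Suppose that $|\tilde\varepsilon_i|\le c_i$, and let $\mathbf A=(a_{ij})$ be symmetric with zero diagonal. There is a universal $C$ such that, for $y\ge1$, except with probability $Ce^{-y}$,

$$\Big|\sum_{i,j}a_{ij}\tilde\varepsilon_i\tilde\varepsilon_j\Big|\le C\Big\{\|\mathbf A\|_{\rm HS}\sqrt y+\|\mathbf A\|_{\rm op}\,y+\max_ic_i\Big(\sum_ja_{ij}^2\Big)^{1/2}y^{3/2}+\max_{i,j}c_ic_j|a_{ij}|\,y^2\Big\}.$$

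**(B)** (Klein and Rio 2005, Theorems 1.1 and 1.2.) Let $S$ be the supremum of countably many sums $\sum_ia_i\tilde\varepsilon_i$, each with variance at most 1 and summands bounded by $a$. For $x>0$, each of $\mathrm P(S-\mathrm ES\ge x)$ and $\mathrm P(S-\mathrm ES\le-x)$ is at most

$$\exp\{-x^2/(2+4a\,\mathrm ES+3ax)\}.$$

**(C)** (Kolmogorov's lower bound; Ledoux and Talagrand 1991, Lemma 8.1.) For every $\delta>0$ there is $A_\delta$ with the following property. If $S=\sum_ia_i\tilde\varepsilon_i$ has variance $\sigma^2$ and summands bounded by $a$, then

$$\mathrm P(S\ge z)\ge\exp\{-(1+\delta)z^2/(2\sigma^2)\}\qquad\text{for }A_\delta\sigma\le z\le\sigma^2/(A_\delta a).$$

**Proof of Proposition 1.** The sharp Hausdorff–Young inequality (Beckner 1975) gives $\|h\|_4^4\le\frac4{3\sqrt3}\|\phi\|_{4/3}^4$, and $\|\phi\|_{4/3}\le\|\phi\|_2=\|h\|_2$. This proves the first claim and the upper bound on $G$.

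For the lower bound, take $c=1$ and $h\in\mathcal H$ with $|h(y+\frac12)|=|\sin\pi y|/|\pi y|$. Since $|h(y+\frac12)|^2\ge1-\pi^2y^2/3$, projection on the constants gives $G\ge(1-\pi^2/36)^2>0.5268$. $\square$

**Proof of Lemma 5.1.** Let $\Delta(x)=n^{-1}\sum_{k=1}^ne^{-2\pi\mathrm ikx/n}$, so that $|\Delta(x)|\le\min\{1,1/(2|x|)\}$ for $|x|\le n/2$. Centring a vector $a$ replaces $d_a$ by $d_a-d_a(0)\Delta$.

Before centring, $\sqrt n\,\xi_i$ is, up to a unimodular factor, a block of $n$ consecutive terms of the Fourier series of a function bounded by 1. The usual bound on Lebesgue constants gives $\|\xi_i\|_\infty\le C\ln(n)/\sqrt n$. Since $\|\xi_i\|^2\le\frac12$ and $\sum_i\|\xi_i\|^2\le n/2$, we obtain

$$\max_i\beta_i^4\le C\ln^2(n)/n,\qquad\sum_i\beta_i^4\le C\ln^2n .$$

As $q>4$, it follows that $s_n:=\sum_i(\beta_i/\tau)^q\to0$.

Let $\mu_i$ be the mean of $\varepsilon_i1\{\beta_i|\varepsilon_i|\le\tau\}$, and let $\tilde\varepsilon_i$ be this variable minus $\mu_i$. By the Markov and Cauchy–Schwarz inequalities,

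$$\sum_i\mu_i^2\le\sum_i\mathrm P(\beta_i|\varepsilon_i|>\tau)\le Cs_n,\qquad0\le1-\operatorname{var}\tilde\varepsilon_i\le C(\beta_i/\tau)^{q-2}.$$

The stated properties of the $\tilde\varepsilon_i$ follow. W.h.p. no innovation is truncated. Then $d=\tilde d+d_0$, where $d_0=\sum_i\mu_i\xi_i$ is deterministic and, by (4), $\|d_0\|+\|d_0\|_\infty\to0$.

Extend $g$ to an even function of period $n$. The expected periodogram of $X-\mu$, in our units, is the periodic convolution $|\Delta|^2*g$. Put $e=|\Delta|^2*g-g$. Then (5) holds with

$$\zeta=(|d|^2-|\tilde d|^2)+(\mathrm E|\tilde d|^2-\mathrm E|d|^2)+(\mathrm E|d|^2-|\Delta|^2*g).$$

The first term equals $2\operatorname{Re}(\tilde d\,\bar d_0)+|d_0|^2$ w.h.p., and its norm is $o_P(1)$ because $\mathrm E|\tilde d|^2\le1$. The second has norm at most $C\sum_i(\beta_i/\tau)^{q-2}\beta_i^2\le Cs_n$. The third is bounded pointwise by $3|\Delta|$, so its norm is bounded. Without truncation, only the third term is present.

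Clearly $|e|\le1$. Let $u$ be a polynomial of unit norm on $J$, extended by zero to the rest of the period. Its supremum and total variation are at most $C|J|^{-1/2}$. Hence

$$\|u(\cdot-y)-u\|_1\le C|J|^{-1/2}\min(|y|,|J|)\le C|y|^{1/2}.$$

Since $|\Delta|^2$ has integral 1 over a period and $|g|\le1$,

$$|\langle u,e\rangle|\le\big\||\Delta|^2*u-u\big\|_1\le C\int_{-n/2}^{n/2}|\Delta(y)|^2|y|^{1/2}dy\le C .$$

Thus $\|\Pi_Je\|\le C$. $\square$
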